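\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nin}{\bar n_{\mathrm{in}}}
\newcommand{\ket}[1]{|#1\rangle}

\title{\textbf{Optimal learning of bosonic Gaussian unitaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of learning an $m$-mode bosonic Gaussian unitary. Let each probe have mean photon number at most $\nin$, and let the error $\eps$ be measured in the diamond distance with energy constraint $\bar n\ge1$. For $\eps$ below a universal constant,
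\[
\Theta\Bigl(m+\frac{m^2\,\bar n}{\nin\,\eps^2}+\frac{m^2\sqrt{\bar n\,\min\{m,\nin\}}}{\nin\,\eps}\Bigr)
\]
queries are necessary and sufficient. There are no logarithmic factors, and no bound on the squeezing $z$ of the unitary is needed. The earlier algorithm of Fanizza, Iyer, Lee, Mele and Mele uses at least of order $m+m^5z^8\bar n^2/(\nin\eps^4)$ queries, and they asked for matching bounds. Our lower bound covers adaptive algorithms with quantum memory and non-Gaussian operations. In particular, $\Omega(m)$ queries are needed however energetic the probes are. A variant of our algorithm, based on heterodyne and homodyne detection and polynomial-time classical processing, needs only a nearly linear number of additional queries, with doubly logarithmic dependence on $z$.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic aim of quantum learning theory is to count the experiments needed to identify an unknown device. For a unitary in dimension $d$ the count is known: diamond error $\eps$ takes $\Theta(d^2/\eps)$ queries~\cite{HKOT}. For continuous-variable systems, the sharpest results concern states. The tomography of Gaussian states, first analyzed in~\cite{MMB}, now has optimal and energy-independent solutions~\cite{CFG,CGYZ}.

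Among continuous-variable processes, the first class to consider is that of Gaussian unitaries, which describe all networks of beam splitters, phase shifters, squeezers and displacements. Fanizza, Iyer, Lee, Mele and Mele~\cite{FILMM} proved that these can be learned efficiently. Their problem involves the number of modes $m$, a squeezing bound $z$, the mean photon number $\nin$ allowed in a probe, and an error $\eps$ in the diamond distance with energy constraint $\bar n$. For every choice of its free parameters, their main theorem~\cite[Theorem~6.1]{FILMM} prescribes at least of order
\begin{equation}\label{eq:old}
m+\frac{m^5z^8(\bar n+1)^2}{\nin\,\eps^4}
\end{equation}
queries. They left open whether $\eps^{-4}$ can be lowered to $\eps^{-2}$, and whether matching upper and lower bounds can be found in all parameters. The learner has two limited resources, uses of the device and photons per use, so the question is how they trade against each other.
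\begin{center}
\emph{How many uses of a Gaussian unitary does it take to learn it,\\ given the number of photons available per use?}
\end{center}
We answer this question up to a universal constant factor.

\subsection{Main results}

Throughout the paper we write
\begin{equation}\label{eq:rate}
E:=\nin,\qquad \eta:=\frac{\eps}{\sqrt{\bar n+1}},\qquad
N_\star:=m+\frac{m^2}{E\eta^2}+\frac{m^2\sqrt{\min\{m,E\}}}{E\eta}.
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:informal}
For all $m\in\mathbb N$, $\bar n>0$, $E>0$ and $\eps\in(0,1)$ there is an algorithm with the following behavior.
\begin{itemize}
\item \textbf{Given:} queries to an arbitrary $m$-mode Gaussian unitary, with no promise on its squeezing or displacement;
\item \textbf{Using:} $O(N_\star)$ queries, each on an input of mean photon number at most $E$;
\item \textbf{Outputs:} a Gaussian unitary that, with probability at least $2/3$, is $\eps$-close to the unknown one in the diamond distance with energy constraint $\bar n$.
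\end{itemize}
Conversely, if $\bar n\ge1$ and $\eps\le10^{-6}$, every such algorithm makes $\Omega(N_\star)$ queries, even under the squeezing promise $z=2$.
\end{theorem}

Each term of $N_\star$ dominates in some regime. The second one dominates at high precision. At constant $\eta$, the complexity is $\Theta(m^2/\sqrt E)$ for $1\le E\le m$, then $\Theta(m^{5/2}/E)$ for $m\le E\le m^{3/2}$, and $\Theta(m)$ beyond that. In general, $O(m)$ queries suffice exactly when $E$ is at least of order $m/\eta^2+m^{3/2}/\eta$. The corresponding threshold in~\eqref{eq:old} is $m^4z^8/\eta^4$.

The optimal algorithm uses one collective non-Gaussian measurement. Theorem~\ref{thm:upper} also gives a version that replaces it by heterodyne detection and has polynomial-time classical processing. This version makes $O(\ell(m+\log\ell))$ additional queries, where $\ell=\log\log(16zm/\eta)$.

\subsection{Technical overview}

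Write the unknown unitary as $D_{\mathbf r}U_S$. For an estimate $\tilde S$, let $W=\tilde S^{-1}S$. All our error bounds concern $W$ rather than $\tilde S-S$, which is what removes the powers of $z$.

\paragraph{The required accuracy (Section~\ref{sec:metric}).}
Up to constants, it suffices to have
\[
\|W-I\|\le\eta^2,\qquad \|WW^\top-I\|_2\le\eta,\qquad |\tilde S^{-1}(\tilde{\mathbf r}-\mathbf r)|\le\eta .
\]
The first condition is in operator norm and the second in Hilbert--Schmidt norm. They produce the second and third terms of $N_\star$.

\paragraph{Operator-norm estimation (Sections~\ref{sec:problem}, \ref{sec:regress} and~\ref{sec:cov}).}
Parallel copies of $U_S$ commute with real interferometers that mix the copies. Hence $L$ queries at energy $E$ simulate one query at energy $LE$ exactly. We use this to apply $U_S$ to halves of $O(m)$ strongly squeezed entangled probes. A constant-factor estimate of the output covariance matrix then determines $S$, with an error inversely proportional to the total number of photons.

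\paragraph{Residual squeezing (Section~\ref{sec:amplify}).}
When $E<m$, the second condition is cheaper to reach sequentially. We apply $U_W$ repeatedly to the vacuum, until the residual squeezing could have created about $E$ photons. We then measure and correct it.

\paragraph{Lower bounds (Section~\ref{sec:lower}).}
For a passive unitary, the state of the algorithm is a function on $\mathrm U(m)$ whose Fourier components are labeled by Young diagrams. A query adds at most one \emph{row}, and a photon adds one \emph{box}. Counting rows gives the first term of $N_\star$, and counting boxes gives the second. For the third term we use the shears $e^{ix^\top Ax}$ and follow the matrix-valued momentum conjugate to $A$. Learning $A$ forces this momentum to have a large trace norm, whereas one query can increase a smoothed trace norm by only $O(E+\sqrt{mE})$.

\subsection{Related work}

\paragraph{Gaussian processes.}
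The closest work is~\cite{FILMM}. We take from it the problem and the symplectic regularization map. As in~\cite{FILMM,DLP}, we estimate displacements with two-mode squeezed probes. The survey~\cite{Mele} records the absence of tight bounds. Later work treats non-Gaussian unitaries~\cite{ZZ} and non-unitary Gaussian channels~\cite[Section~10.30.38]{Senge}. We do not use these results or compare with their rates, but our lower bound applies to every class of channels that contains the Gaussian unitaries with $z=2$. Heisenberg scaling for fermionic Gaussian unitaries, and for passive bosonic ones at fixed photon number, was obtained in~\cite{CZ}.

\paragraph{Gaussian states.}
The covariant measurement of Lemma~\ref{lem:covariant} was introduced into tomography in~\cite{CGYZ,CFG}. We need an operator-norm analysis of it with linearly many copies, which we supply. Lemma~\ref{lem:unsqueeze} is a form of the adaptive unsqueezing of~\cite{BMEM}. The removal of a displacement by a balanced beam splitter appears in~\cite{CGYZ}.

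\paragraph{Metrology and query complexity.}
Spreading one probe over many channel uses is the principle of distributed sensing~\cite{ZZS,Guo}. Amplifying a residual error by repetition follows the bootstrap of~\cite{HKOT}. Square-root continuity bounds for the energy-constrained diamond norm appear in~\cite{BDLR}, and the use of an energy cutoff in such bounds appears in~\cite{Winter}. Our lower bounds adapt three known ideas: the graph of Young diagrams from unitary estimation~\cite{Kahn,YRC}, dimension counting for polynomials~\cite{FGGS,He}, and viewing a purified oracle in the Fourier basis~\cite{Zhandry}.

\subsection{Discussion and open problems}

Theorem~\ref{thm:informal} settles the dependence on $m,z,\bar n,\nin$ and $\eps$ in the range $z\ge2$, $\bar n\ge1$, $\eps\le10^{-6}$. We have not optimized constants. The following questions remain.
\begin{itemize}
\item What is the exact number of queries as $E\to\infty$? It lies between $m/4$ and the value $2m+2$ of~\cite{FILMM}, whose constant we do not improve.
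\item What is the optimal dependence on the failure probability, and what happens when $\bar n\ll1$?
\item Can $O(N_\star)$ be attained time-efficiently with no dependence on $z$? For states, Gaussian measurements must pay a doubly logarithmic price~\cite{CGYZ}.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The Euclidean norm is $|\cdot|$. For positive definite matrices, $X\approx_\kappa Y$ means $\kappa^{-1}Y\preceq X\preceq\kappa Y$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. For a failure probability $\delta\in(0,1)$ we set $\mu:=m+\log(1/\delta)$.

\subsection{Continuous-variable systems}

We recall standard material from~\cite{Serafini}. The quadratures are ordered as $\hat{\mathbf R}=(x_1,\dots,x_m,p_1,\dots,p_m)$, and
\[
\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
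\]
We put $a_j=(x_j+ip_j)/\sqrt2$, $\hat n_j=a_j^\dagger a_j$ and $\hat N=\sum_j\hat n_j$, so that $x_j^2+p_j^2=2\hat n_j+1$.

\paragraph{Gaussian unitaries.}
These are the operators $G_{\mathbf r,S}=D_{\mathbf r}U_S$ with $\mathbf r\in\R^{2m}$ and $S^\top\Omega S=\Omega$. They are defined up to a phase by $G_{\mathbf r,S}^\dagger\hat{\mathbf R}G_{\mathbf r,S}=S\hat{\mathbf R}+\mathbf r$. If $S$ is also orthogonal, $U_S$ is \emph{passive}. It then equals $\Gamma(u)$ for some $u\in\mathrm U(m)$ with $\|u-I\|=\|S-I\|$, where $\Gamma(u)$ acts as $u^{\otimes k}$ on the $k$-photon space $\mathrm{Sym}^k\mathbb C^m$.

\paragraph{Gaussian states.}
The vacuum has covariance matrix $I$, and $U_S$ maps a covariance matrix $V$ to $SVS^\top$. A centered state has mean photon number $\Tr(V-I)/4$. The covariance matrices of pure Gaussian states, which we call \emph{pure}, are the matrices $SS^\top$. They satisfy $\Omega V^{-1}\Omega^\top=V$. Heterodyne detection of a centered Gaussian state yields a sample of $\mathcal N(0,(V+I)/2)$.

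For $\nu\ge1$ let $t_\nu=\sqrt{1-\nu^{-2}}$. Let $\ket{\mathrm T_\nu}$ be the product of $m$ two-mode squeezed vacua whose signal half has covariance matrix $\nu I$, and hence fewer than $m\nu/2$ photons on average. Applying $U_S$ to the signal half gives a centered pure state with covariance matrix
\[
V_\nu(S)=\nu\begin{pmatrix}SS^\top&t_\nu S\Lambda\\ t_\nu\Lambda S^\top&I\end{pmatrix}.
\]
Completing the square shows that, for $v,w\in\R^{2m}$,
\begin{equation}\label{eq:form}
(v,w)^\top V_\nu(S)\,(v,w)=\nu^{-1}|S^\top v|^2+\nu\,|w+t_\nu\Lambda S^\top v|^2 .
\end{equation}

\begin{fact}[Siegel disk, see~\cite{Folland,Hua,CGYZ}]\label{fact:siegel}
Up to phases, the centered pure Gaussian states on $q$ modes are the vectors
\[
\ket Z=\det(I-ZZ^\dagger)^{1/4}\exp\Bigl(\tfrac12\sum_{j,k}Z_{jk}a_j^\dagger a_k^\dagger\Bigr)\ket0,
\]
where $Z$ is complex symmetric and $\|Z\|<1$. Their overlaps are
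\[
\langle Z'|Z\rangle=\det(I-Z'Z'^\dagger)^{1/4}\det(I-ZZ^\dagger)^{1/4}\det(I-Z'^\dagger Z)^{-1/2}.
\]
The unitaries $U_S$ act transitively on these states and preserve the measure $d\omega=\det(I-ZZ^\dagger)^{-q-1}dZ$. The covariance matrix of $\ket Z$ has eigenvalues $\bigl(\frac{1+\sigma}{1-\sigma}\bigr)^{\pm1}$, where $\sigma$ runs over the singular values of $Z$.
\end{fact}

\subsection{Linear algebra and matrix analysis}

For symplectic $W$ we have $W^{-1}=\Omega^{-1}W^\top\Omega$, so $\|W^{-1}-I\|=\|W-I\|$. Both polar factors of $W$ are symplectic.

By Williamson's theorem, every $X\succ0$ can be written as $R\,\Xi R^\top$, with $R$ symplectic and $\Xi$ a positive diagonal matrix commuting with $\Omega$. Define the pure covariance matrix $X^\flat:=RR^\top$.

\begin{lemma}[Rounding to a pure covariance matrix]\label{lem:flat}
If $V$ is pure and $aV\preceq X\preceq bV$ with $a>0$, then $X^\flat\approx_{\sqrt{b/a}}V$.
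\end{lemma}
\begin{proof}
The matrix geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ is monotone in both arguments and commutes with congruences~\cite[Chapter~4]{Bhatia}. The matrix $Y=\Omega X^{-1}\Omega^\top$ equals $R\,\Xi^{-1}R^\top$, so $X\#Y=X^\flat$. It also satisfies $b^{-1}V\preceq Y\preceq a^{-1}V$. Monotonicity gives the claim.
\end{proof}

\subsection{Concentration and volume inequalities}

\begin{fact}[{\cite[Theorem~II.13]{DS}}]\label{fact:ds}
Let $Y$ be a $K\times n$ matrix of independent $\mathcal N(0,1)$ entries, with $K\ge n$. Then $\Ex\|Y\|\le\sqrt K+\sqrt n$. For $t>0$, each of the events $\|Y\|\ge\sqrt K+\sqrt n+t$ and $\sigma_{\min}(Y)\le\sqrt K-\sqrt n-t$ has probability at most $e^{-t^2/2}$.
\end{fact}

We use two standard consequences, each valid with probability at least $1-\delta$. First, the average of $K$ Gaussian samples in $\R^n$ with covariance $\Sigma$ is within $O(\sqrt{\|\Sigma\|(n+\log(1/\delta))/K})$ of the mean. Second, let $\xi\in(0,1]$ and $K\ge C_0(q+\log(1/\delta))/\xi^2$, where $C_0\ge1$ is universal. Then heterodyne outcomes $y_1,\dots,y_K$ from a centered $q$-mode Gaussian state satisfy
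\begin{equation}\label{eq:het}
(1-\xi)(V+I)\preceq\hat\Sigma\preceq(1+\xi)(V+I),\qquad \hat\Sigma:=\frac2K\sum_iy_iy_i^\top .
\end{equation}

\begin{fact}[Gaussian correlation inequality~\cite{Royen}]\label{fact:gci}
If $\mathbb P$ is a centered Gaussian measure on $\R^n$ and $C,C'$ are convex and symmetric about the origin, then $\mathbb P(C\cap C')\ge\mathbb P(C)\,\mathbb P(C')$.
\end{fact}

\begin{fact}[Urysohn's inequality, see {\cite[Chapter~1]{Pisier}}]\label{fact:urysohn}
Let $C\subset\R^d$ be a convex body, $B_2$ the Euclidean unit ball and $e$ a uniformly random unit vector. Then $(\vol C/\vol B_2)^{1/d}\le\Ex\sup_{y\in C}\langle y,e\rangle$.
\end{fact}

\subsection{Energy-constrained diamond distance between Gaussian unitaries}\label{sec:metric}

For two channels, $\dist:=\frac12\|\cdot-\cdot\|_{\diamond,\bar n}$ is the supremum of the trace distance between their outputs. The supremum runs over inputs with mean photon number at most $\bar n$, which may be entangled with an arbitrary reference system~\cite{Winter,Shirokov}. Purifying the input shows that, for unitaries,
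\begin{equation}\label{eq:dist}
\dist(G,G')=\sup_{\Tr\rho\hat N\le\bar n}\sqrt{1-|\Tr\rho\,G^\dagger G'|^2}\ \le\ \sup_{\langle\psi|\hat N|\psi\rangle\le\bar n}\|(G^\dagger G'-I)\psi\| .
\end{equation}
Here $\psi$ is a unit vector that includes the reference, and the phases of $G,G'$ may be chosen freely.

\begin{proposition}[Upper bound on the distance]\label{prop:distup}
Let $W$ be symplectic with $\|W-I\|\le\theta$, where $\theta>0$, and let $\zeta\in\R^{2m}$. Then
\[
\dist(D_\zeta U_W,I)\le\sqrt{\bar n+1}\,\bigl(5\sqrt\theta+\|WW^\top-I\|_2+\sqrt2\,|\zeta|\bigr).
\]
\end{proposition}
\begin{proof}
Take the polar decomposition $W=PO$, and let $e^{\pm s_j}$ with $s_j\ge0$ be the eigenvalues of $P$. Since $e^{s_j}\le1+\theta$, we have $s_j\le\theta$, $\|P-I\|\le\theta$ and $\|O-I\|\le2\theta$. Since $2s_j\le e^{2s_j}-1$, the number $b:=(\sum_js_j^2)^{1/2}$ satisfies $2b\le\|WW^\top-I\|_2$. For $\psi$ as in~\eqref{eq:dist},
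\[
\|(D_\zeta U_PU_O-I)\psi\|\le\|(D_\zeta-I)\psi\|+\|(U_O-I)\psi\|+\|(U_P-I)\psi\| .
\]

\emph{Step 1 (Displacement and passive part).}
After a passive change of basis, $D_\zeta=e^{-i|\zeta|p_1}$, and $p_1^2\le2\hat N+1$. So the first term is at most $|\zeta|\sqrt{2\bar n+1}$. On the $k$-photon space, $\|U_O-I\|^2\le\min\{2,2k\theta\}^2\le4k\theta$. So the second term is at most $2\sqrt{\theta\bar n}$.

\emph{Step 2 (Squeezing).}
After a passive change of basis, $U_P=e^{B^\dagger-B}$ with $B=\frac12\sum_js_ja_j^2$. Let $\phi$ be the projection of $\psi$ onto $\hat N\le1/\theta$, so that $\|\psi-\phi\|^2\le\theta\bar n$. Write $\langle\cdot\rangle=\langle\phi|\cdot|\phi\rangle$. For $i\neq j$ we have $\langle a_i^{\dagger2}a_j^2\rangle=\langle a_j^\dagger a_i\phi,a_i^\dagger a_j\phi\rangle$, and therefore
\[
s_is_j|\langle a_i^{\dagger2}a_j^2\rangle|\le\tfrac12s_j^2\langle\hat n_i(\hat n_j+1)\rangle+\tfrac12s_i^2\langle\hat n_j(\hat n_i+1)\rangle .
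\]
This also holds for $i=j$, because $a_i^{\dagger2}a_i^2=\hat n_i(\hat n_i-1)$. Summing over $i,j$ gives
\[
4\|B\phi\|^2\le\langle\theta^2\hat N^2+b^2\hat N\rangle\le(\theta+b^2)\bar n .
\]
From $[B,B^\dagger]=\sum_js_j^2(\hat n_j+\frac12)$ we get $\|B^\dagger\phi\|\le\|B\phi\|+b\sqrt{\bar n+1}$. Hence
\[
\|(U_P-I)\psi\|\le\|(B^\dagger-B)\phi\|+2\|\psi-\phi\|\le(3\sqrt\theta+2b)\sqrt{\bar n+1}.
\]
Adding the three terms proves the claim.
\end{proof}

The first two terms of this bound are both needed. For a real symmetric $m\times m$ matrix $A$, define the \emph{shear}
\begin{equation}\label{eq:shear}
F_A:=e^{i\Tr[A\,\Delta(x)]},\qquad \Delta(x):=xx^\top-\tfrac12I,\qquad x=(x_1,\dots,x_m)^\top .
\end{equation}
It is the Gaussian unitary $(x,p)\mapsto(x,p+2Ax)$, whose symplectic matrix has norm at most $1+2\|A\|$.

\begin{proposition}[Lower bounds on the distance]\label{prop:distlow}
Let $\bar n\ge1$.
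\begin{enumerate}
\item[(a)] For $u,u'\in\mathrm U(m)$, $\ \dist(\Gamma(u),\Gamma(u'))\ge\frac12\min\{1,\bar n\|u-u'\|\}^{1/2}$.
\item[(b)] If $\sqrt{\bar n}\,\|A-A'\|_2\le1$, then $\dist(F_A,F_{A'})\ge\frac1{30}\sqrt{\bar n}\,\|A-A'\|_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $u\ne u'$ and $A\neq A'$.

(a) Let $\theta=\min\{1/\bar n,\|u-u'\|\}$. Some eigenvalue $e^{i\varphi}$ of $u^\dagger u'$ has $\theta\le|\varphi|\le\pi$. Put $k=\lfloor\pi/|\varphi|\rfloor$, so that $\cos k\varphi\le0$, and put $p=\bar n\theta/\pi\le\frac12$. Let $\rho$ have $k$ photons in the corresponding eigenmode with probability $p$, and be the vacuum otherwise. Its mean photon number is $pk\le\bar n$. By~\eqref{eq:dist}, the squared distance is at least
\[
1-|1-p+pe^{ik\varphi}|^2=2p(1-p)(1-\cos k\varphi)\ge p\ge\bar n\theta/4 .
\]

(b) After a real rotation of the modes, $A'-A=\operatorname{diag}(b_j)$. Let $b_j^+=\max\{b_j,0\}$ and $\beta^2=\sum_j(b_j^+)^2$. Exchanging $A$ and $A'$ if necessary, we have $\beta\ge\|A-A'\|_2/\sqrt2$. Let $\rho_0$ be the vacuum. Let $\rho_1$ be the product of squeezed vacua in which $x_j$ has variance $v_j/2$, where $v_j=1+\sqrt{\bar n}\,b_j^+/\beta$. Its mean photon number is $\sum_j(v_j-1)^2/(4v_j)\le\bar n$. The numbers $w_i=\Tr\rho_iF_A^\dagger F_{A'}$ are, up to a common phase,
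\[
w_0=\prod_j(1-ib_j)^{-1/2},\qquad w_1=\prod_j(1-ib_jv_j)^{-1/2}.
\]
Their arguments differ by $\varphi=\frac12\sum_{b_j>0}(\arctan b_jv_j-\arctan b_j)$. In this sum $0<b_j\le b_jv_j\le2$, and $\sum_jb_j(v_j-1)=\sqrt{\bar n}\beta\le1$. The derivative of $\arctan$ on $[0,2]$ lies in $[\frac15,1]$, so $\sqrt{\bar n}\beta/10\le\varphi\le\frac12$. Since $|w_i|\le1$, we get $|w_0+w_1|/2\le\cos(\varphi/2)$. The input $(\rho_0+\rho_1)/2$ therefore gives distance at least $\sin(\varphi/2)\ge0.49\,\varphi$, which implies the claim.
\end{proof}

\section{The Gaussian unitary tomography problem}\label{sec:problem}

An \emph{$N$-query algorithm} holds an $m$-mode query register and an arbitrary memory. It alternates channels of its choice with $N$ applications of the unknown unitary to the query register, and ends with a measurement. Inverse and controlled queries are not available. The algorithm is \emph{admissible} if, for every unitary satisfying the promise, the state entering each query has mean photon number at most $E$.

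\begin{problem}[{Tomography of Gaussian unitaries~\cite[Problem~1]{FILMM}}]\label{prob}
The parameters $m,z,\bar n,E,\eps,\delta$ are known.
\begin{itemize}
\item \textbf{Given:} queries to $G_{\mathbf r,S}$, with the promise $\|S\|\le z$;
\item \textbf{Using:} an admissible algorithm;
\item \textbf{Outputs:} a vector $\tilde{\mathbf r}$ and a symplectic $\tilde S$ with $\Pr[\dist(G_{\tilde{\mathbf r},\tilde S},G_{\mathbf r,S})\le\eps]\ge1-\delta$.
\end{itemize}
\end{problem}

We allow $z=\infty$. Our algorithms respect the photon constraint even when conditioned on earlier measurement outcomes, including outcomes on which an earlier estimate is wrong. They access the unitary only through the following lemma.

\begin{lemma}[Trading queries for probe energy]\label{lem:dilute}
Consider an $m$-mode register with mean photon number at most $H$, possibly entangled with other systems. Let $L\ge H/E$ be a positive integer. With $L$ admissible queries and passive optics one can apply $G_{\sqrt L\mathbf r,S}$ to the register. If $L$ is even, one can instead apply $U_S$. In particular, applying $U_S$ costs at most $2+H/E$ queries.
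\end{lemma}
\begin{proof}
Add $L-1$ registers in the vacuum. Let $O\in\mathrm O(L)$ have a first column $w$ with entries $\pm L^{-1/2}$, and let $B$ be the passive unitary with matrix $O\otimes I_{2m}$. This matrix commutes with $I_L\otimes S$, so
\[
B^\dagger G_{\mathbf r,S}^{\otimes L}B=\bigotimes_{j=1}^LG_{c_j\mathbf r,S},\qquad c=O^\top(1,\dots,1)^\top,
\]
up to a phase. Equal signs in $w$ give $c_1=\sqrt L$, and balanced signs give $c_1=0$. After $B$, each annihilation operator of register $j$ is $w_j$ times that of the input, plus annihilation operators of vacuum modes. So each query receives at most $H/L\le E$ photons on average.
\end{proof}

\section{Learning the symplectic component}

\subsection{Symplectic learning with two-mode squeezed probes}\label{sec:regress}

We first show that a crude estimate of $V_\nu(S)$ gives a precise estimate of $S$. For a $4m\times4m$ matrix $X\succ0$ and a $2m\times2m$ matrix $M$, let
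\[
Q_X(M):=(I,\,-M)\,X\,(I,\,-M)^\top .
\]
Completing the square shows that $M=X_{12}X_{22}^{-1}$ minimizes $Q_X(M)$ in the semidefinite order. By~\eqref{eq:form},
\begin{equation}\label{eq:Q}
Q_{V_\nu(S)}(M)=\nu^{-1}SS^\top+\nu\,(M-t_\nu S\Lambda)(M-t_\nu S\Lambda)^\top .
\end{equation}

\begin{lemma}[From covariance matrix to symplectic matrix]\label{lem:regress}
Let $\nu\ge200$ and $\hat V\approx_{36}V_\nu(S)$. Define
\[
\hat S=t_\nu^{-1}\hat V_{12}\hat V_{22}^{-1}\Lambda,\qquad T=-\Omega\hat S^\top\Omega\hat S,\qquad \tilde S=\hat S\,T^{-1/2}.
\]
Then $\|T-I\|<\frac12$, the matrix $\tilde S$ is symplectic, and $\|\tilde S^{-1}S-I\|\le160/\nu$.
\end{lemma}
\begin{proof}
\emph{Step 1 (Regression).}
Write $V=V_\nu(S)$, $M_0=t_\nu S\Lambda$ and $\hat M=\hat V_{12}\hat V_{22}^{-1}$. Then
\[
Q_V(\hat M)\preceq36\,Q_{\hat V}(\hat M)\preceq36\,Q_{\hat V}(M_0)\preceq36^2\,Q_V(M_0)=36^2\nu^{-1}SS^\top .
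\]
By~\eqref{eq:Q}, $\|S^{-1}(\hat M-M_0)\|\le36/\nu$. So $Y:=S^{-1}\hat S$ satisfies $\|Y-I\|\le\alpha:=40/\nu\le\frac15$.

\emph{Step 2 (Regularization).}
The map $\hat S\mapsto\tilde S$ is that of~\cite[Section~4.3]{FILMM}. We observe that $T=-\Omega Y^\top\Omega Y$ depends only on $Y$, so no factor of $\|S\|$ is lost. Indeed, $\|T-I\|\le2\alpha+\alpha^2<\frac12$. The binomial series defines $B=T^{-1/2}$ and gives
\[
\|B-I\|\le(1-\|T-I\|)^{-1/2}-1\le\|T-I\| .
\]
The identity $T^\top=\Omega T\Omega^{-1}$ passes to $B$ through the series. Hence $\tilde S^\top\Omega\tilde S=B^\top\Omega TB=\Omega BTB=\Omega$. Finally,
\[
\|\tilde S^{-1}S-I\|=\|S^{-1}\tilde S-I\|=\|YB-I\|\le\alpha+(1+\alpha)(2\alpha+\alpha^2)\le4\alpha .\qedhere
\]
\end{proof}

If the computed $T$ has $\|T-I\|\ge\frac12$, the algorithm sets $\tilde S=I$.

\subsection{Estimating the covariance matrix up to a constant factor}\label{sec:cov}

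In the next two lemmas the input consists of copies of a centered pure Gaussian state on $q$ modes, with unknown covariance matrix $V$.

\begin{lemma}[Covariant measurement]\label{lem:covariant}
There is a measurement on $O(q+\log(1/\delta))$ copies that, for every $V$, returns $\hat V\approx_2V$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1 (The measurement of~\cite{CGYZ,CFG}).}
Take $K=2(p+q+1)$ copies, with an integer $p\ge1$ to be chosen. Let $c=\int_{\|Z\|<1}\det(I-ZZ^\dagger)^p\,dZ$. By Fact~\ref{fact:siegel},
\[
\int\langle Z'|Z\rangle^K\langle Z|0\rangle^K\,d\omega(Z)
=\langle Z'|0\rangle^K\int_{\|Z\|<1}\frac{\det(I-ZZ^\dagger)^p}{\det(I-Z'^\dagger Z)^{K/2}}\,dZ=c\,\langle Z'|0\rangle^K .
\]
The last step averages over $Z\mapsto e^{i\varphi}Z$ and uses the mean value property of holomorphic functions. By transitivity and the invariance of $\omega$, the identity remains true with any $\ket{Z''}$ in place of $\ket0$. Thus $c^{-1}(\ket Z\langle Z|)^{\otimes K}d\omega$ is a measurement on the closed span of the vectors $\ket Z^{\otimes K}$. We output the covariance matrix of $\ket Z$. The measurement is covariant and the relation $\approx_2$ is invariant under congruence, so we may assume $V=I$. Then $\|Z\|\le\frac13$ implies success.

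\emph{Step 2 (Operator-norm concentration).}
On the vacuum, the outcome has density
\[
c^{-1}\det(I-ZZ^\dagger)^p=c^{-1}e^{-p\|Z\|_2^2}f(Z),\qquad f(Z)=\exp\Bigl(-p\sum_{k\ge2}\frac{\Tr(ZZ^\dagger)^k}{k}\Bigr),
\]
where $f=0$ for $\|Z\|\ge1$. Each $\Tr(ZZ^\dagger)^k$ is a power of a Schatten norm, so the superlevel sets of $f$ are convex and symmetric. Let $\mathbb P$ be the Gaussian measure with density proportional to $e^{-p\|Z\|_2^2}$. Integrating Fact~\ref{fact:gci} over the superlevel sets gives
\[
\Pr[\|Z\|\le\tfrac13]=\frac{\int_{\|Z\|\le1/3}f\,d\mathbb P}{\int f\,d\mathbb P}\ \ge\ \mathbb P(\|Z\|\le\tfrac13).
\]
Under $\mathbb P$, the matrix $Z$ is the symmetric part of $(Y_1+iY_2)/\sqrt{2p}$, where $Y_1,Y_2$ are standard Gaussian $q\times q$ matrices. By Fact~\ref{fact:ds}, with probability at least $1-\delta$,
\[
\|Z\|\le\sqrt{2/p}\,\bigl(2\sqrt q+\sqrt{2\log(2/\delta)}\bigr).
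\]
This is at most $\frac13$ for some $p=O(q+\log(1/\delta))$.
\end{proof}

\begin{lemma}[One round of unsqueezing, after~\cite{BMEM}]\label{lem:unsqueeze}
Suppose a matrix $V_0\approx_\kappa V$ is known. Then Gaussian unitaries and heterodyne detection on $O(q+\log(1/\delta))$ copies give a pure $V_1$ with $V_1\approx_{\sqrt{6\kappa}}V$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Write $V_0^\flat=RR^\top$ and apply $U_R^\dagger$ to each copy. By Lemma~\ref{lem:flat}, the new covariance matrix $V'=R^{-1}VR^{-\top}$ satisfies $V'\approx_\kappa I$. Equation~\eqref{eq:het} with $\xi=\frac12$ gives $\frac12V'\preceq\hat\Sigma\preceq3\kappa V'$. By Lemma~\ref{lem:flat} again, $V_1=R\hat\Sigma^\flat R^\top$ has the required accuracy.
\end{proof}

\begin{proposition}[Learning the symplectic matrix in operator norm]\label{prop:opnorm}
Let $\theta\in(0,1]$. An admissible algorithm can find a symplectic $\tilde S$ with $\Pr[\|\tilde S^{-1}S-I\|\le\theta]\ge1-\delta$ using
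\begin{enumerate}
\item[(a)] $O(\mu+\mu m/(E\theta))$ queries, with no promise on $S$; or
\item[(b)] $O(\ell(\mu+\log\ell)+\mu m/(E\theta))$ queries and only Gaussian operations, if $\|S\|\le z$ and $\ell=\log\log(16z/\theta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\nu=200/\theta$. By Lemma~\ref{lem:regress}, it suffices to find $\hat V\approx_{36}V_\nu(S)$. By Lemma~\ref{lem:dilute}, one copy of the state with covariance matrix $V_{\nu'}(S)$ costs at most $2+m\nu'/(2E)$ queries. Part (a) now follows from Lemma~\ref{lem:covariant} with $q=2m$. We prove (b) in two steps.

\emph{Step 1 (Vacuum probes).}
A copy of $U_S\ket0$ costs two queries, and $I\approx_{z^2}SS^\top$. Apply Lemma~\ref{lem:unsqueeze} for $J_0=\lceil\log_2\log_2(4z^2)\rceil$ rounds, each with failure probability $\delta/(2J_0)$. The approximation factor becomes $6(z^2/6)^{2^{-J_0}}\le12$. We obtain a symplectic $S_0$ with $\|S_0^{-1}S\|^2\le12$, at a cost of $O(\ell(\mu+\log\ell))$ queries. By applying $U_{S_0}^\dagger$ after each later use of $U_S$, and multiplying the final estimate on the left by $S_0$, we may assume $\|S\|^2\le12$.

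\emph{Step 2 (Probes of increasing energy).}
Let $J=\lceil\log_2\log_2(24\nu)\rceil$ and $\nu_j=2^{j-J}\nu$ for $1\le j\le J$. Then $\nu_1\ge2$ and $I\approx_{\kappa_1}V_{\nu_1}(S)$ with $\kappa_1=24\nu$. Let $C_j$ be the known matrix $(t_{\nu_{j+1}}/t_{\nu_j})I_{2m}\oplus I_{2m}$. Comparing the two terms of~\eqref{eq:form} gives
\[
C_jV_{\nu_j}(S)\,C_j\approx_3V_{\nu_{j+1}}(S),
\]
since their ratios are $2t_{\nu_{j+1}}^2/t_{\nu_j}^2\in[2,\frac83]$ and $\frac12$.

In round $j$, apply Lemma~\ref{lem:unsqueeze} to $V_{\nu_j}(S)$ with failure probability $\delta/(4(J-j+1)^2)$. If $j<J$, apply the congruence by $C_j$ to the result and pass it to the next round. The approximation factors obey $\kappa_{j+1}=3\sqrt{6\kappa_j}$, so $\kappa_{j+1}=54(\kappa_1/54)^{2^{-j}}$. The last round therefore achieves the factor $\kappa_{J+1}/3\le36$. These rounds fail with total probability less than $\delta/2$, and they cost
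\[
\sum_{j=1}^JO\bigl(\mu+\log(J-j+1)\bigr)\Bigl(2+2^{j-J}\frac{m\nu}{2E}\Bigr)=O\Bigl(\ell(\mu+\log\ell)+\frac{\mu m\nu}{E}\Bigr).\qedhere
\]
\end{proof}

\subsection{Removing the residual squeezing}\label{sec:amplify}

\begin{lemma}[One round of amplification]\label{lem:amplify}
Let $E\le m$, $\gamma=\frac14\sqrt{E/m}$, $0<\beta\le\frac1{100}$ and $k=\lceil\gamma/\beta\rceil$. Let $\tilde S$ be a known symplectic matrix and $W=\tilde S^{-1}S$. There is a procedure, admissible for every $W$, that makes $O\bigl((m+\log(k/\delta))/(\gamma\beta)\bigr)$ queries and returns a symplectic $\tilde S'$. If
\[
\|WW^\top-I\|\le\beta\qquad\text{and}\qquad(k-1)\|W-I\|\le\tfrac1{100},
\]
then with probability at least $1-\delta$ the matrix $W'=\tilde S'^{-1}S$ satisfies $\|W'W'^\top-I\|\le\beta/2$ and $\|W'-W\|\le2\beta$.
\end{lemma}
\begin{proof}
\emph{Step 1 (Procedure and cost).}
Let $\xi=k\beta/120$ and $K=\lceil C_0(m+\log(4k/\delta))/\xi^2\rceil$. Prepare $K$ registers in the vacuum and make $k$ passes. Each pass applies $U_W=U_{\tilde S}^\dagger U_S$ to every register, at two queries per register. Between passes, perform the two-outcome projective test of whether the total photon number of all registers is at most $KE$. If a test fails, stop and return $\tilde S$. Otherwise heterodyne all registers after the last pass, form $\hat\Sigma$ as in~\eqref{eq:het}, and set
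\[
\hat X=(\hat\Sigma-2I)/k,\qquad Y=\tfrac12(\hat X+\Omega\hat X\Omega),\qquad\tilde S'=\tilde Se^{Y/2}.
\]
The matrix $Y$ is symmetric and anticommutes with $\Omega$, so $\tilde S'$ is symplectic.

Before each pass, the state is invariant under permutations of the registers and has at most $KE$ photons. So each register has mean photon number at most $E$, whatever $W$ is. Since $k\beta\ge\gamma$, the number of queries $2kK$ is as claimed.

\emph{Step 2 (Growth of the covariance matrix).}
Assume the hypotheses on $W$, and omit the tests for now. Let $V=WW^\top$ and $X=V-I$. After $i$ passes, each register has covariance matrix
\[
V_i=W^i(W^i)^\top=I+\sum_{j=0}^{i-1}W^jX(W^j)^\top .
\]
For $j\le k-1$ we have $\|W^j-I\|\le e^{1/100}-1$. Hence
\begin{equation}\label{eq:growth}
\|V_i-I-iX\|\le i\beta(e^{1/50}-1)\le i\beta/40\qquad(i\le k).
\end{equation}
As $k\beta\le\gamma+\beta\le0.26$, this gives $\|V_k+I\|\le3$. By~\eqref{eq:het} and~\eqref{eq:growth}, with probability at least $1-\delta/2$,
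\begin{equation}\label{eq:Xhat}
\|\hat X-X\|\le3\xi/k+\beta/40=\beta/20 .
\end{equation}

\emph{Step 3 (Effect of the tests).}
Tests occur only if $k\ge2$. In that case $k\beta\le2\gamma$, which implies $KE\ge8\log(4k/\delta)$. For $i\le k-1$ we have $i\beta\le\gamma$, so $\|V_i\|\le1+2\gamma$. Up to a passive unitary, the untested state is then a product of $Km$ squeezed vacua. Each has a squeezing parameter $s\ge0$ with $e^{2s}\le1+2\gamma$, and hence $\sinh^2s\le\gamma^2$. Such a mode contains $2l$ photons with probability $\binom{2l}{l}4^{-l}\tanh^{2l}s/\cosh s$, so
\[
\langle2^{\hat n/2}\rangle=(1-\sinh^2s)^{-1/2}\le e^{\gamma^2}.
\]
By Markov's inequality, the untested state has weight at most $e^{KE/16}\,2^{-KE/2}\le e^{-KE/4}$ on more than $KE$ photons. By telescoping, inserting all the projectors changes the final vector by at most $ke^{-KE/8}\le\delta/4$ in norm. This changes probabilities by at most $\delta/2$. So, with probability at least $1-\delta$, all tests pass and~\eqref{eq:Xhat} holds.

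\emph{Step 4 (Correction).}
Since $\Omega V\Omega=-V^{-1}$, we have $X-\frac12(X+\Omega X\Omega)=\frac12V^{-1}X^2$, whose norm is at most $\beta^2$. With~\eqref{eq:Xhat} this gives $\|Y-X\|\le0.06\,\beta$ and $\|Y\|\le2\beta$. As $W'=e^{-Y/2}W$,
\[
\|W'W'^\top-I\|=\|e^{-Y/2}(V-e^Y)e^{-Y/2}\|\le e^{2\beta}\bigl(\|X-Y\|+\|Y\|^2\bigr)\le\beta/2 .
\]
Also $\|W'-W\|\le(e^\beta-1)\sqrt{1+\beta}\le2\beta$.
\end{proof}

\subsection{Learning the symplectic matrix in both norms}

We now fix
\begin{equation}\label{eq:params}
\theta_\star:=\frac{\eta}{2000}\min\Bigl\{\eta,\frac1{\sqrt{\min\{m,E\}}}\Bigr\},\qquad\beta_\star:=\frac{\eta}{5\sqrt m}.
\end{equation}

\begin{proposition}[Refining the symplectic estimate]\label{prop:refine}
Suppose a symplectic $\tilde S_0$ with $\|\tilde S_0^{-1}S-I\|\le\theta_\star$ is known. With $O(\mu m\sqrt{\min\{m,E\}}/(E\eta))$ queries one can find a symplectic $\tilde S$ such that, with probability at least $1-\delta$, the matrix $W=\tilde S^{-1}S$ satisfies
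\[
\|W-I\|\le13\theta_\star,\qquad\|WW^\top-I\|\le\beta_\star .
\]
The procedure is admissible for every $\tilde S_0$. It makes no queries if $E\ge m$ or $\eta\le m^{-1/2}$.
\end{proposition}
\begin{proof}
Let $W_0=\tilde S_0^{-1}S$ and $\beta_j=3\theta_\star2^{-j}$. Then $\|W_0W_0^\top-I\|\le\beta_0\le\frac1{100}$. If $\beta_0\le\beta_\star$, return $\tilde S_0$. Otherwise, \eqref{eq:params} forces $E<m$ and $\eta>m^{-1/2}$. Let $J$ be the least integer with $\beta_J\le\beta_\star$. Apply Lemma~\ref{lem:amplify} successively with $\beta=\beta_0,\dots,\beta_{J-1}$, each time with failure probability $\delta/J$.

Suppose the first $j$ rounds succeed. Then $\|W_jW_j^\top-I\|\le\beta_j$ and $\|W_j-I\|\le\theta_\star+2\sum_i\beta_i\le13\theta_\star$. If $j<J$, the number $k_j$ of passes in the next round satisfies
\[
(k_j-1)\|W_j-I\|\le\frac{13\theta_\star\gamma}{\beta_\star}\le\frac{65}{8000}<\frac1{100},
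\]
so the lemma applies again. This proves correctness.

Since $\beta_\star>1/(5m)$, both $J$ and all $k_j$ are $O(m)$. Hence $m+\log(k_jJ/\delta)=O(\mu)$, and the total cost is $\sum_{j<J}O(\mu/(\gamma\beta_j))=O(\mu/(\gamma\beta_\star))=O(\mu m/(\sqrt E\,\eta))$.
\end{proof}

\section{Learning the displacement component}

\begin{lemma}[Query complexity for learning the displacement]\label{lem:disp}
Suppose a symplectic $\tilde S$ with $\|\tilde S^{-1}S-I\|\le\eta^2$ is known. With $O(\mu+\mu m/(E\eta^2))$ queries and Gaussian operations one can find $\tilde{\mathbf r}$ with $\Pr[|\tilde S^{-1}(\tilde{\mathbf r}-\mathbf r)|\le\eta/5]\ge1-\delta$. The probes are admissible and do not depend on $\tilde S$.
\end{lemma}
\begin{proof}
Let $\nu=\eta^{-2}$, $L=\lceil m\nu/(2E)\rceil$, $W=\tilde S^{-1}S$ and $\zeta=\tilde S^{-1}\mathbf r$. Use Lemma~\ref{lem:dilute} to apply $G_{\sqrt L\mathbf r,S}$ to the signal half of $\ket{\mathrm T_\nu}$, and then apply $U_{\tilde S}^\dagger$. The resulting state has mean $(\sqrt L\zeta,0)$ and covariance matrix $V_\nu(W)$.

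Measure the commuting observables $x_j-x_j'$ and $p_j+p_j'$, where primes refer to the idler half. This takes balanced beam splitters and homodyne detection. The outcome is Gaussian with mean $\sqrt L\zeta$. By~\eqref{eq:Q}, its covariance is
\[
\tfrac12Q_{V_\nu(W)}(\Lambda)=\tfrac1{2\nu}WW^\top+\tfrac\nu2(I-t_\nu W)(I-t_\nu W)^\top .
\]
We have $\|W\|\le2$ and $\|I-t_\nu W\|\le(1-t_\nu)+\|I-W\|\le2/\nu$, so the covariance has norm at most $4\eta^2$. Average $O(\mu)$ outcomes and divide by $\sqrt L$. The result $\tilde\zeta$ satisfies $|\tilde\zeta-\zeta|\le\eta/5$ with probability at least $1-\delta$. Return $\tilde{\mathbf r}=\tilde S\tilde\zeta$. The cost is $O(\mu L)$.
\end{proof}

\section{End-to-end learning of Gaussian unitaries}

The algorithm has three stages, each run with failure probability $\delta/3$.
\begin{enumerate}
\item Obtain $\tilde S_0$ from Proposition~\ref{prop:opnorm} with $\theta=\theta_\star$.
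\item Refine it to $\tilde S$ by Proposition~\ref{prop:refine}.
\item Obtain $\tilde{\mathbf r}$ from Lemma~\ref{lem:disp}, and return $(\tilde{\mathbf r},\tilde S)$.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $m\in\mathbb N$, $\bar n,E>0$ and $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Problem~\ref{prob} with $z=\infty$ can be solved with
\[
O\Bigl(\bigl(m+\log\tfrac1\delta\bigr)\Bigl(1+\frac{m}{E\eta^2}+\frac{m\sqrt{\min\{m,E\}}}{E\eta}\Bigr)\Bigr)=O\Bigl(\frac\mu mN_\star\Bigr)
\]
queries.
\item[(b)] For $z<\infty$ and $\ell=\log\log(16zm/\eta)$, it can be solved with $O(\frac\mu mN_\star+\ell(\mu+\log\ell))$ queries using only Gaussian operations and photon-number threshold tests. The number of these operations and the classical running time are polynomial in the number of queries. No threshold test is used if $E\ge m$ or $\eta\le m^{-1/2}$.
\end{enumerate}
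\end{theorem}
\begin{proof}
Use part (a) or (b) of Proposition~\ref{prop:opnorm}, respectively. Each stage is admissible whatever the earlier stages returned. The query counts follow by adding the three costs, since $1/\theta_\star\le2000(\eta^{-2}+\eta^{-1}\sqrt{\min\{m,E\}})$.

As $13\theta_\star\le\eta^2$, success of each stage supplies the hypothesis of the next. So all three succeed with probability at least $1-\delta$. In that case $G_{\tilde{\mathbf r},\tilde S}^\dagger G_{\mathbf r,S}=D_\zeta U_W$ up to a phase, where $W=\tilde S^{-1}S$ and $\zeta=\tilde S^{-1}(\mathbf r-\tilde{\mathbf r})$ satisfy
\[
\|W-I\|\le\tfrac{13}{2000}\eta^2,\qquad\|WW^\top-I\|_2\le\sqrt{2m}\,\beta_\star=\tfrac{\sqrt2}5\eta,\qquad|\zeta|\le\tfrac15\eta .
\]
By~\eqref{eq:dist} and Proposition~\ref{prop:distup}, the error is at most $(0.41+0.29+0.29)\,\eta\sqrt{\bar n+1}\le\eps$.

In (b), the classical work consists of sample averages and a constant number of standard matrix operations per round, on matrices of size at most $4m$. As in~\cite{FILMM}, time is counted in arithmetic operations.
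\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section $\bar n\ge1$, $\eps\le10^{-6}$, and we fix an admissible $N$-query algorithm that solves Problem~\ref{prob} with $\delta=\frac13$. Its output may be an arbitrary channel.

We restrict the unknown unitary to a compact family. By Proposition~\ref{prop:distup}, the family has a finite $\eps$-net for $\dist$. We replace the output by a nearest point $y$ of the net, which is within $3\eps$ of the truth with probability at least $\frac23$. By dilation, we may also assume that the initial state is pure, that the operations between queries are isometries, and that the final measurement $\{M_y\}$ is projective. These changes do not affect the states entering the queries.

\subsection{Lower bounds from passive unitaries}

Let the unknown unitary be $\Gamma(u)$, with $u\in\mathrm U(m)$ Haar distributed. By Proposition~\ref{prop:distlow}(a), the output $u_y$ satisfies
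\begin{equation}\label{eq:passive}
\Pr[\|u_y-u\|\le\theta]\ge\tfrac23,\qquad\theta:=36\eps^2/\bar n\le72\eta^2 .
\end{equation}
We view the final state as a unit vector $\Psi$ in the space of vector-valued $L^2$ functions on $\mathrm U(m)$.

For a Young diagram $\lambda$ with at most $m$ rows and $|\lambda|$ boxes, let $\pi_\lambda$ be the corresponding irreducible polynomial representation, of dimension $d_\lambda$. Let $\mathcal L_\lambda\subset L^2(\mathrm U(m))$ be the span of its matrix entries. We use the following standard facts~\cite{FH}.
\begin{itemize}
\item The space $\mathcal L_\lambda$ consists of polynomials of degree $|\lambda|$ in the entries of $u$.
\item These spaces are mutually orthogonal, and $u\mapsto\Tr[F\pi_\lambda(u)]$ has squared norm $\|F\|_2^2/d_\lambda$.
\item (Pieri's rule.) The representation $\pi_\lambda\otimes\mathrm{Sym}^k$ is the direct sum, without multiplicity, of the $\pi_{\lambda'}$ such that $\lambda'$ arises from $\lambda$ by adding $k$ boxes, no two in the same column.
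\end{itemize}

\begin{lemma}[Queries add rows and photons add boxes]\label{lem:rows}
We have $\Psi=\sum_\lambda\Psi_\lambda$, where the coordinates of $\Psi_\lambda$ lie in $\mathcal L_\lambda$. Only diagrams with at most $N$ rows occur, and $\sum_\lambda|\lambda|\,\|\Psi_\lambda\|^2\le NE$.
\end{lemma}
\begin{proof}
The initial state is constant in $u$, so only the empty diagram occurs. An isometry independent of $u$ does not change the weights $\|\Psi_\lambda\|^2$. A query acts unitarily and multiplies the $k$-photon component by $\mathrm{Sym}^k(u)$. By Pieri's rule, this adds at most one row. It also maps the subspace with $l$ boxes and $k$ photons into the subspace with $l+k$ boxes and $k$ photons. These image subspaces are orthogonal for distinct pairs $(l,k)$. So the mean number of boxes grows by exactly the Haar-averaged mean photon number of the query, which is at most $E$.
\end{proof}

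\begin{proposition}[Lower bound at any energy]\label{prop:low1}
For every $E$ we have $N\ge m/4$.
\end{proposition}
\begin{proof}
Fix $v\in\mathrm U(m)$ and let $h(u)=\Tr(v^\dagger u)$.

\emph{Step 1 (Adding one box).}
Let $f_\lambda(u)=\Tr[F\pi_\lambda(u)]$. Then $h(u)f_\lambda(u)=\Tr[(F\otimes v^\dagger)(\pi_\lambda(u)\otimes u)]$. This function has components only in those $\mathcal L_{\lambda'}$ for which $\lambda'$ is $\lambda$ with one more box, written $\lambda\to\lambda'$. Let $P$ project onto $\pi_{\lambda'}$ inside $\pi_\lambda\otimes\mathbb C^m$. By Schur's lemma, its partial trace over $\mathbb C^m$ is $(d_{\lambda'}/d_\lambda)I$. So the $\lambda'$ component has squared norm
\[
\frac{\|P(F\otimes v^\dagger)P\|_2^2}{d_{\lambda'}}\le\frac{\Tr[P(FF^\dagger\otimes I)]}{d_{\lambda'}}=\frac{\|F\|_2^2}{d_\lambda}=\|f_\lambda\|^2 .
\]

\emph{Step 2 (Functions with few rows).}
Let $f=\sum_\lambda f_\lambda$ involve only diagrams with at most $N$ rows. Among such diagrams, each has at most $N$ successors and at most $N$ predecessors. Summing over pairs of such diagrams,
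\[
\Bigl|\int h\,|f|^2\,du\Bigr|\le\sum_{\lambda\to\lambda'}\|f_\lambda\|\,\|f_{\lambda'}\|\le\frac12\sum_{\lambda\to\lambda'}\bigl(\|f_\lambda\|^2+\|f_{\lambda'}\|^2\bigr)\le N\|f\|^2 .
\]

\emph{Step 3 (Conclusion).}
By Lemma~\ref{lem:rows}, Step 2 applies to every coordinate of $M_y\Psi$. Taking $v=u_y$ and summing over coordinates and outcomes gives $\Ex\operatorname{Re}\Tr(u_y^\dagger u)\le N$. By~\eqref{eq:passive}, this expectation is at least $\frac23(1-\theta)m-\frac13m\ge m/4$.
\end{proof}

\begin{proposition}[Lower bound on the total photon number]\label{prop:low2}
We have $NE=\Omega(m^2/\eta^2)$.
\end{proposition}
\begin{proof}
\emph{Step 1 (Small balls).}
An operator-norm ball of radius $\theta$ in $\mathrm U(m)$ has Haar measure at most $(20\theta)^{m^2}$. To see this, take a maximal $5\theta$-separated set of Hermitian matrices of norm at most $\frac14$. By volume comparison it has at least $(20\theta)^{-m^2}$ elements. For two of them, the exponential series gives
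\[
\|e^{iH}-e^{iH'}\|\ge(2-e^{1/4})\|H-H'\|>2\theta .
\]
So their exponentials are centers of disjoint balls of radius $\theta$, all of the same measure.

\emph{Step 2 (Dimension count).}
Let $k=\lfloor16NE\rfloor$ and $\Psi'=\sum_{|\lambda|\le k}\Psi_\lambda$. By Lemma~\ref{lem:rows} and Markov's inequality, $\|\Psi-\Psi'\|\le\frac14$. The space $\mathcal L=\bigoplus_{|\lambda|\le k}\mathcal L_\lambda$ has dimension at most $\binom{k+m^2}{m^2}\le(e(1+k/m^2))^{m^2}$. It is translation invariant, so any orthonormal basis satisfies $\sum_i|f_i(u)|^2=\dim\mathcal L$ for all $u$. Hence $|f(u)|^2\le\dim\mathcal L\cdot\|f\|^2$ for $f\in\mathcal L$.

Let $\Pi=\sum_y\mathbf 1[\|u-u_y\|\le\theta]\otimes M_y$. By Step 1 and the pointwise bound,
\[
\|\Pi\Psi'\|^2\le\bigl(20e\,\theta\,(1+k/m^2)\bigr)^{m^2}.
\]
On the other hand, \eqref{eq:passive} gives $\|\Pi\Psi'\|\ge\sqrt{2/3}-\frac14>\frac12$. Therefore $1+k/m^2\ge1/(220\,\theta)$. Since $\theta\le1/440$, we conclude that $16NE\ge k\ge m^2/(440\,\theta)$.
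\end{proof}

\subsection{Lower bound from shears}

Assume now $z\ge2$. Give the real symmetric $m\times m$ matrices the inner product $\Tr(AB)$, and choose orthonormal coordinates $A_1,\dots,A_d$, where $d=m(m+1)/2$. Set
\[
\tau=\frac{90\,\eps}{\sqrt{\bar n}},\qquad\sigma=2400\,\tau,\qquad w=\frac{\sigma}{\sqrt d},\qquad s=\frac{d}{\sigma\sqrt m}.
\]
Our family consists of the shears $F_A$ of~\eqref{eq:shear} with $A\in[-w,w]^d$. They satisfy $\|A\|_2\le\sigma$. Since $2\sigma\sqrt{\bar n}\le1$, we have $\sigma\le\frac12$, so they obey the squeezing promise. Moreover, Proposition~\ref{prop:distlow}(b) applies to every pair, and the output $A_y$ satisfies $\|A_y-A\|_2\le\tau$ with probability at least $\frac23$.

Draw $A$ with density $\varphi^2$, where $\varphi(A)=\prod_lw^{-1/2}\cos(\pi A_l/2w)$ on the cube and $\varphi=0$ elsewhere. If $\psi_A$ is the state of the algorithm at some moment, then $\Psi(A)=\varphi(A)\psi_A$ is a unit vector in a vector-valued $L^2(\R^d)$. Its Fourier transform is
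\[
\hat\Psi(P)=(2\pi)^{-d/2}\int e^{-i\Tr(PA)}\,\Psi(A)\,dA .
\]
The \emph{momentum} is the random symmetric matrix $P$ with density $\|\hat\Psi(P)\|^2$. Isometries independent of $A$ leave its law unchanged. We follow the expectation of
\[
\Phi(P):=\Tr\sqrt{s^2I+P^2}\ \ge\ \|P\|_1 .
\]

\begin{lemma}[Initial and final momentum]\label{lem:ends}
Before the first query, $\Ex\,\Phi(P)\le2ms$. At the end of the algorithm, $\Ex\,\Phi(P)>3ms$.
\end{lemma}
\begin{proof}
Initially, $\Ex\|P\|_2^2=\int|\nabla\varphi|^2=\pi^2d/(4w^2)=\frac{\pi^2}4ms^2$. By Cauchy--Schwarz, $\Phi(P)^2\le m(ms^2+\|P\|_2^2)$. So $\Ex\,\Phi(P)\le ms\sqrt{1+\pi^2/4}\le2ms$.

Suppose that $\Ex\,\Phi(P)\le3ms$ at the end. Let $\Pi'$ be the projector onto $\|P\|_1\le48ms$. By Markov's inequality, $\|\Psi-\Pi'\Psi\|\le\frac14$. Let $\chi_y$ be multiplication by the indicator of $\|A-A_y\|_2\le\tau$, and let $\Pi=\sum_y\chi_y\otimes M_y$. Then $\|\Pi\Psi\|^2\ge\frac23$. Write $B_1$ and $B_2$ for the unit balls of $\|\cdot\|_1$ and $\|\cdot\|_2$ among symmetric matrices. Bounding the operator norm of $\chi_y\Pi'$ on scalar $L^2(\R^d)$ by its Hilbert--Schmidt norm gives
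\[
\|\Pi\Pi'\|^2\le\max_y\|\chi_y\Pi'\|^2\le(2\pi)^{-d}\vol(\tau B_2)\vol(48ms\,B_1).
\]

Let $Y$ be a standard Gaussian vector in the space of symmetric matrices. It is the symmetric part of a standard Gaussian matrix, so $\Ex\|Y\|\le2\sqrt m$ by Fact~\ref{fact:ds}. Also $\Ex\|Y\|_2\ge\sqrt{d/2}$. Fact~\ref{fact:urysohn} therefore gives
\[
(\vol B_1/\vol B_2)^{1/d}\le\Ex\|Y\|/\Ex\|Y\|_2\le3\sqrt{m/d}.
\]
Using $\vol B_2\le(2\pi e/d)^{d/2}$ and $m\le\sqrt{2d}$, we obtain
\[
\|\Pi\Pi'\|^2\le\Bigl(144e\,\frac\tau\sigma\,\frac m{\sqrt d}\Bigr)^d\le\frac14 .
\]
Hence $\|\Pi\Psi\|\le\frac12+\frac14<\sqrt{2/3}$, a contradiction.
\end{proof}

\begin{lemma}[Momentum gained in one query]\label{lem:step}
A query increases $\Ex\,\Phi(P)$ by at most $16E+\sqrt{mE}+64\sqrt m$.
\end{lemma}
\begin{proof}
Write the query register in the position basis. Let $(P,x)$ have the joint density $\|\hat\Psi(P,x)\|^2$ just before the query. By~\eqref{eq:shear}, the query replaces $\hat\Psi(P,x)$ by $\hat\Psi(P-\Delta(x),x)$. So the new momentum is distributed as $P+\Delta(x)$.

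The gradient of $\Phi$ is $g(P)$, where $g(t)=t/\sqrt{s^2+t^2}$. The scalar function $g$ is bounded by $1$ and is $(1/s)$-Lipschitz. Hence $\|g(P)\|\le1$, and expanding in the eigenbases of $P$ and $P'$ shows that $\|g(P)-g(P')\|_2\le\|P-P'\|_2/s$. Put $r=|x|^2+m/2$, so that $\|\Delta\|_2\le\|\Delta\|_1\le r$. Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
\Phi(P+\Delta)-\Phi(P)\le\Tr[g(P)\Delta]+h(x),\qquad h:=\min\{r^2/(2s),\,2r\}.
\end{equation}

\emph{Step 1 (Linear term).}
Condition on $P$, and let $E(P)$ be the mean photon number of the query register in the normalized state $\hat\Psi(P)$. By Plancherel's theorem and admissibility, $\Ex\,E(P)\le E$. Diagonalize $g(P)$ by a real rotation of the modes, and let $n_j$ be the conditional mean photon numbers of the rotated modes. We have $x_j^2-\frac12=\hat n_j+\frac12(a_j^2+a_j^{\dagger2})$ and $|\langle a_j^2\rangle|\le\sqrt{n_j(n_j+1)}$. Therefore
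\[
\Ex\bigl[\Tr[g(P)\Delta]\,\big|\,P\bigr]\le\sum_j\bigl|\langle x_j^2\rangle-\tfrac12\bigr|\le\sum_j(2n_j+\sqrt{n_j})\le2E(P)+\sqrt{mE(P)} .
\]
By concavity, the linear term has expectation at most $2E+\sqrt{mE}$.

\emph{Step 2 (Remainder).}
Split $\Psi=\Psi'+\Psi''$ according to whether the query register has $\hat N\le m$ or $\hat N>m$. Since $h\ge0$,
\[
\Ex\,h\le2\langle\Psi'|h|\Psi'\rangle+2\langle\Psi''|h|\Psi''\rangle .
\]
As quadratic forms, $0\le r\le2\hat N+3m/2$. Using $h\le2r$, we get $\langle\Psi''|h|\Psi''\rangle\le7\langle\Psi''|\hat N|\Psi''\rangle\le7E$. The vector $r\Psi'$ has at most $m+2$ photons, and the compression of $r$ to that subspace has norm at most $2(m+2)+3m/2\le8m$. So $\langle\Psi'|h|\Psi'\rangle\le\|r\Psi'\|^2/(2s)\le32m^2/s$. Finally, $m^2/s\le2\sigma\sqrt m\le\sqrt m$. Thus $\Ex\,h\le14E+64\sqrt m$, and~\eqref{eq:taylor} gives the claim.
\end{proof}

\subsection{Query complexity of learning Gaussian unitaries}

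\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\in\mathbb N$, $2\le z\le\infty$, $\bar n\ge1$, $E>0$, $\eps\le10^{-6}$ and $\delta\le\frac13$. Every algorithm for Problem~\ref{prob} makes $\Omega(N_\star)$ queries. Consequently, for $\delta=\frac13$ the query complexity is $\Theta(N_\star)$.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:low1} and~\ref{prop:low2} give the first two terms of~\eqref{eq:rate}. If $E<1$, the third term is at most the second. If $E\ge1$, the bound of Lemma~\ref{lem:step} is at most $81\sqrt{E\max\{m,E\}}$. By Lemma~\ref{lem:ends}, the total increase of $\Ex\,\Phi(P)$ is at least $ms\ge m^{5/2}/(2\sigma)$. Since $\sigma=O(\eta)$,
\[
N\ge\frac{m^{5/2}}{162\,\sigma\sqrt{E\max\{m,E\}}}=\frac{m^2\sqrt{\min\{m,E\}}}{162\,\sigma E}=\Omega\Bigl(\frac{m^2\sqrt{\min\{m,E\}}}{E\eta}\Bigr).
\]
The matching upper bound is Theorem~\ref{thm:upper}(a).
\end{proof}

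\begin{remark}[Unitaries without squeezing]
For $z=1$, with the other parameters as above and $\delta=\frac13$, the complexity is $\Theta(m+m^2/(E\eta^2))$. Propositions~\ref{prop:low1} and~\ref{prop:low2} give the lower bound. For the upper bound, run Proposition~\ref{prop:opnorm}(a) with $\theta=\eta^2/2000$ and replace the estimate by its orthogonal polar factor. Then $\|W-I\|\le2\theta$ and $WW^\top=I$, so the second stage can be omitted. The third term of $N_\star$ is therefore the cost of allowing squeezing.
\end{remark}

\end{document}
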